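\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of Effective-length Bounds for an Interference Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heidari, Shirani and Pradhan stated that near-optimal codes for a certain three-user interference channel with feedback have effective length greater than one and bounded by a constant, and they outlined a proof. We give a short complete proof. One inequality converts the rate of the second user into a bound on the covariance of two encoder outputs. Parseval's identity then gives the upper bound, and one value of a characteristic function gives the lower bound. The printed statement is vacuous, because its rate-triple is not achievable, so we prove the bounds for an achievable triple. As in the original outline, the entropy of the interfering noise is taken equal to the capacity of the helper link. The bounds hold outside an arbitrarily small fraction of times and messages, with the effective length measured after discarding an arbitrarily small fraction of the dependency spectrum. If nothing is discarded, the lower bound still holds but the upper bound is false.
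\end{abstract}

\section{Introduction}
Long codes are the usual route to optimal rates in point-to-point communication. In a network they can carry a cost. Terminals that observe correlated sequences may need to produce matching outputs, and a function that mixes many input symbols also amplifies the differences between their observations.

The limits of such agreement were studied by G\'acs and K\"orner \cite{GK} and by Witsenhausen \cite{Wit}. Dueck \cite{Dueck} gave an example in which a code of fixed length exploits nearly identical sources, and this idea was developed in \cite{SP14,Pad}. Shirani and Pradhan \cite{SP19} introduced the dependency spectrum and the effective length of an encoder, and used them to bound the agreement between two encoders. Heidari, Shirani and Pradhan \cite{HSP} carried these notions over to independent messages, where the correlation comes from feedback. Their main result, \cite[Theorem 2]{HSP}, concerns the channel of their first example. It asserts that, for some $\gamma,\epsilon>0$, every strategy achieving
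\begin{equation}\label{eq:printed}
(1-h_b(p),\ 1-\gamma,\ 1-h_b(p))
\end{equation}
uses encoding functions whose effective length exceeds one and is bounded by a constant.

The only earlier argument known to us is the outline in \cite{HSP}. It combines an outer bound in terms of agreement probabilities, the correlation bound of Shirani and Pradhan, and a separate approximate entropy calculation for length one. Achievability of nearby rates is argued through a multi-letter description of the capacity region. Here we bound the \emph{covariance} of the two outputs instead of their agreement. Constant outputs agree perfectly but have no covariance, so this one quantity controls both the bias and the length of the encoders. It also reduces the lower bound to a fact unrelated to channels: a linear combination of independent copies of a biased bit cannot approximate a fair sign. No lemma of \cite{HSP} or \cite{SP19} is used.

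The statement needs some care. The triple \eqref{eq:printed} is not achievable for $\epsilon>0$, so the printed theorem is true but vacuous. We prove this, and then prove both bounds for all strategies with $R_2\geq 1-\gamma$, a rate that we show to be achievable for small $\epsilon$. We assume $0<p,\delta<\frac12$ and $h_b(p)=1-h_b(\delta)$, which is the substitution made in the first display of the outline. The bounds hold for all but an arbitrarily small fraction of times and messages. The upper bound concerns a quantile of the dependency spectrum, since we show that its mean cannot be bounded. We do not treat the second example of \cite{HSP}.

Section II describes the channel, and Section III recalls the dependency spectrum. Section IV proves the theorem and explains its form. Section V concludes.

\section{Definitions and Model}
\subsection{Notations}
We write $X^n=(X_1,\dots,X_n)$. Logarithms are binary, $h_b$ is the binary entropy function, and $p*\epsilon=p(1-\epsilon)+(1-p)\epsilon$. Throughout, $0<p,\delta,\epsilon<\frac12$, and
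\[
\theta=1-2\delta,\qquad C=1-h_b(\delta).
\]

\subsection{Model}
The channel is that of \cite[Example 1]{HSP}. The three transmitters have binary inputs $(X_{11},X_{12})$, $X_2$ and $(X_{32},X_{33})$. The three receivers observe $Y_1$, $(Y_2,Y_2')$ and $Y_3$, where
\begin{align*}
Y_1&=X_{11}\oplus S,\qquad Y_2=X_2\oplus S,\qquad Y_3=X_{33}\oplus T,\\
Y_2'&=X_{12}\oplus N_\delta\oplus\big((X_{12}\oplus X_{32})\wedge E\big),
\end{align*}
with $S=N_p$ and $T=N_p\oplus N_\epsilon$. (The first three relations are given in \cite{HSP} by a diagram; we write them as they are used in the proofs there.) The variables $N_p,N_\epsilon,N_\delta,E$ are Bernoulli with parameters $p,\epsilon,\delta,\frac12$, independent of each other and across time. Thus the \emph{helper link} $Y_2'$ is a binary symmetric channel (BSC) of capacity $C$ when its two inputs agree, and it outputs a fair bit when they differ.

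Transmitter $i$ has a uniform message $W_i\in\{1,\dots,M_i\}$ for receiver $i$, and the messages are independent. Transmitters 1 and 3 see $Y_1$ and $Y_3$, respectively, with unit delay. Transmitter 2 has no feedback. A \emph{strategy} of blocklength $n$ is a code, possibly drawn at random independently of the messages and the noise. Its average error probability is $P_e$. A sequence of strategies with $n\to\infty$ \emph{achieves} $(R_1,R_2,R_3)$ if $P_e\to0$ and $\liminf\frac1n\log M_i\geq R_i$ for each $i$.

Let $\Omega$ consist of the code and the messages $W_1,W_3$. Given $\Omega$, induction on $t$ shows that $Y_1^t$ and $S^t$ determine each other, as do $Y_3^t$ and $T^t$. Hence the encoding functions for the helper link can be written as
\[
(-1)^{X_{12,t}}=f_t(S^{t-1}),\qquad (-1)^{X_{32,t}}=g_t(T^{t-1}).
\]
The functions $f_t,g_t$ depend on $\Omega$. Their means, covariances and spectra are always computed over the noise, with $\Omega$ fixed.

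\section{Background and Prior Results}
For binary inputs, the dependency spectrum is given by the biased Fourier expansion \cite[Ch.~8]{OD}. Let $B_1,\dots,B_m$ be IID Bernoulli$(r)$ bits, with $0<r<1$, and put
\[
\chi_j=\frac{B_j-r}{\sqrt{r(1-r)}},\qquad \chi_A=\prod_{j\in A}\chi_j .
\]
The $\chi_A$, $A\subseteq\{1,\dots,m\}$, form an orthonormal basis. For $F:\{0,1\}^m\to\{-1,1\}$, let
\[
\widehat F(A)=\EE[F\chi_A],\qquad \bP_k(F)=\sum_{|A|=k}\widehat F(A)^2,
\]
and $\bP_{>k}=\sum_{l>k}\bP_l$. Parseval's identity gives $\sum_k\bP_k=1$ and $\Var F=1-\bP_0$. If $F=(-1)^e$ and $k\geq1$, then $\bP_k(F)/4$ is the total variance of the $k$-letter components of $e$, in the terminology of \cite{HSP,SP19}.

\begin{definition}\label{def:L}
For $0<\eta<1$, the effective length of $F$ at tolerance $\eta$ is
\[
L_\eta(F)=\min\{k\geq0:\ \bP_{>k}(F)\leq\eta\Var F\}.
\]
The mean effective length of a non-constant $F$ is
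\[
\bar L(F)=\frac{1}{\Var F}\sum_k k\,\bP_k(F).
\]
\end{definition}

These are the $(1-\eta)$-quantile and the mean of the normalized spectrum. Both equal $1$ for an uncoded bit, and $k$ for the parity of $k$ fair bits.

\begin{remark}
The formula in \cite[Definition 11]{HSP} divides by the number of inputs instead of the variance. That quantity never exceeds $\frac14$, whereas the outline in \cite{HSP} assigns length one to an uncoded bit. We normalize as the outline requires.
\end{remark}

\section{Main Results}
We begin with an outer bound in terms of covariances.

\begin{theorem}\label{thm:outer}
For any strategy, let $r_2=\frac1n\big((1-P_e)\log M_2-1\big)$. Then
\[
r_2\leq 1-h_b(p)+C-\frac{\theta^2}{4n}\sum_{t=1}^n\EE_\Omega\big[1-\Cov(f_t,g_t)\big].
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:outer}.
\end{proof}

The next lemma is needed only to show that the main theorem is not vacuous.

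\begin{lem}\label{lem:ach}
Let $h_b(p)\leq C$ and $0<\gamma<1$. For all sufficiently small $\epsilon>0$, the triple $(1-h_b(p),\,1-\gamma,\,1-h_b(p*\epsilon))$ is achievable.
\end{lem}
\begin{proof}
See Appendix \ref{app:ach}.
\end{proof}

A covariance near one forces the spectrum onto the levels from $1$ to $K=1/(2\epsilon)$. Denote the remaining weight by
\[
\tau(F)=\bP_0(F)+\bP_{>K}(F).
\]
The calculation below is the standard one for noise stability \cite{Wit,OD}; compare \cite{SP19,HPV}.

\begin{lem}\label{lem:tail}
Any $\{-1,1\}$-valued functions $f(S^m)$ and $g(T^m)$ satisfy
\[
\tau(f)+\tau(g)\leq4\big(1-\Cov(f,g)\big).
\]
\end{lem}
\begin{proof}
Since $\Cov(S,T)=(1-2\epsilon)\Var S$ and $\Var T\geq\Var S$, the correlation coefficient $\rho$ of $S$ and $T$ lies in $(0,1-2\epsilon]$. The pairs $(S_j,T_j)$ are independent, so the bases for $S^m$ and $T^m$ satisfy $\EE[\chi^S_A\chi^T_{A'}]=\rho^{|A|}$ if $A=A'$, and $0$ otherwise. Therefore
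\begin{align*}
\Cov(f,g)&=\sum_{A\neq\emptyset}\rho^{|A|}\widehat f(A)\widehat g(A)\\
&\leq\frac12\sum_{k\geq1}\rho^k\big(\bP_k(f)+\bP_k(g)\big).
\end{align*}
For $k>K$ we have $\rho^k\leq e^{-2\epsilon k}<\frac12$. Hence $\sum_{k\geq1}\rho^k\bP_k(F)\leq1-\tau(F)/2$ for $F=f,g$.
\end{proof}

Next, a Boolean function of biased bits cannot have nearly all its weight on level one. Qualitatively, this follows from the biased versions \cite{JOW,Nayar} of the Friedgut--Kalai--Naor theorem \cite{FKN}. A direct proof is enough here: the characteristic function of a fair sign has a zero, and that of a biased bit has none.

\begin{lem}\label{lem:one}
If $F$ is a $\{-1,1\}$-valued function of IID Bernoulli$(r)$ bits, with $0<r<\frac12$, then
\[
1-\bP_1(F)\geq\frac19\exp\Big(-\frac{\pi^2}{4(1-2r)^2}\Big).
\]
\end{lem}
\begin{proof}
Let $a_j=\widehat F(\{j\})$, $G=\sum_ja_j\chi_j$, and $\Delta=\|F-G\|_2$, so that $\Delta^2=1-\bP_1(F)$. As $\EE G=0$, we have $|\EE F|\leq\Delta$. As $e^{\ii\pi F/2}=\ii F$, it follows that
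\[
\big|\EE e^{\ii\pi G/2}\big|\leq|\EE F|+\tfrac\pi2\,\EE|F-G|\leq3\Delta .
\]
On the other hand, independence gives $|\EE e^{\ii\pi G/2}|^2=\prod_j(1-x_j)$, where
\[
x_j=4r(1-r)\sin^2\frac{\pi a_j}{4\sqrt{r(1-r)}} .
\]
Here $x_j\leq\pi^2a_j^2/4$ and $1-x_j\geq(1-2r)^2$. Using $1-x\geq e^{-x/(1-x)}$ and $\sum_ja_j^2\leq1$, we obtain
\[
9\Delta^2\geq\prod_j(1-x_j)\geq\exp\Big(-\frac{\pi^2}{4(1-2r)^2}\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<p,\delta<\frac12$ satisfy $h_b(p)=1-h_b(\delta)$, and put $b=\frac19\exp(-\pi^2/(1-2p)^2)$. Fix any $0<\eta<b/2$, and let $\gamma=\theta^2\eta^2/32$.
\begin{enumerate}
\item For all sufficiently small $\epsilon>0$, the triple $(1-h_b(p),\,1-\gamma,\,1-h_b(p*\epsilon))$ is achievable.
\item Let $0<\epsilon\leq\frac14$, and take any sequence of strategies achieving a triple with $R_2\geq1-\gamma$. Let $t$ be uniform on $\{1,\dots,n\}$ and independent of $\Omega$. For all large $n$, with probability at least $1-\eta$ over $(t,\Omega)$, both $F=f_t$ and $F=g_t$ satisfy
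\[
1<L_\eta(F)\leq\frac1{2\epsilon}\qquad\text{and}\qquad\bar L(F)>1+\frac b2 .
\]
In particular, uncoded transmission over the helper link does not achieve $R_2\geq1-\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Lemma \ref{lem:ach}. For part 2, we have $1-r_2\leq2\gamma$ for large $n$. Since $h_b(p)=C$, Theorem \ref{thm:outer} and Lemma \ref{lem:tail} give
\[
\EE_{t,\Omega}\big[\tau(f_t)+\tau(g_t)\big]\leq\frac{16(1-r_2)}{\theta^2}\leq\eta^2 .
\]
By Markov's inequality, with probability at least $1-\eta$ both functions satisfy $\bP_0+\bP_{>K}\leq\eta$. Let $F$ be either of them on this event. Then
\[
\bP_{>K}(F)\leq\eta-\bP_0(F)\leq\eta\Var F,
\]
so $L_\eta(F)\leq K$. The input bits of $F$ have parameter $r=p$ or $r=p*\epsilon$, and in both cases $1-2r\geq(1-2p)/2$. Lemma \ref{lem:one} gives $1-\bP_1(F)\geq b$, and so
\[
\bP_{>1}(F)\geq b-\eta>b/2>\eta .
\]
Hence $L_\eta(F)>1$ and $\bar L(F)\geq1+\bP_{>1}(F)>1+b/2$.
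\end{proof}

\subsection{The Form of the Statement}
This subsection is not used in the proof above. It shows why the third rate was changed and why the upper bound needs a tolerance. Exceptional times are also unavoidable, since $f_1$ is constant.

\begin{proposition}\label{prop:form}
Let $0<p,\delta,\epsilon<\frac12$.
\begin{enumerate}
\item No sequence of strategies achieves \eqref{eq:printed}. Hence \cite[Theorem 2]{HSP}, as printed, holds vacuously.
\item Every achievable triple is achieved by strategies for which $\bar L(f_t)$ and $\bar L(g_t)$ tend to infinity with $n$, uniformly in $\Omega$ and in $t\geq\sqrt n$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Given the code and $W_3$, the sequences $Y_3^n$ and $T^n$ determine each other. So, given the code, $I(W_3;Y_3^n)\leq n-nh_b(p*\epsilon)$. Fano's inequality yields $R_3\leq1-h_b(p*\epsilon)<1-h_b(p)$.

2) Take strategies achieving the triple, and let $s=\lceil\log\log n\rceil$. If $S_1=\dots=S_s=1$, replace $X_{12,t}$ by $S_{s+1}\oplus\dots\oplus S_{t-1}$ for all $t>s+1$. Modify $X_{32,t}$ in the same way, using $T$. This raises $P_e$ by at most $p^s+(p*\epsilon)^s$, which tends to zero. For Bernoulli$(r)$ inputs,
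\[
\sum_kk\,\bP_k(F)=4r(1-r)\sum_j\PP(\text{flipping bit $j$ changes $F$}),
\]
because both sides are the sum over $j$ of the expected variance of $F$ given all bits but the $j$th. Both mean lengths are therefore at least $4p(1-p)p^s(t-1-s)$. This tends to infinity for $t\geq\sqrt n$.
\end{proof}

\begin{remark}
The condition $h_b(p)=C$ has a similar role. If $h_b(p)>C$, Theorem \ref{thm:outer} keeps $R_2$ away from $1$. If $h_b(p)<C$, the scheme of Appendix \ref{app:ach} can leave a fixed fraction of the helper link unused, however small $\gamma$ is. Those times can carry the parity of all past noise bits, and then the upper bound in Theorem \ref{thm:main} fails for small $\eta$.
\end{remark}

\section{Conclusion}
In the matched case, a rate near one for the second user forces the two helper inputs to have covariance near one at most times and for most messages. Their spectra then lie almost entirely on the levels from $1$ to $1/(2\epsilon)$. Because the noise is biased, a fixed amount of this weight lies above level one. These two facts give the effective-length bounds of \cite{HSP}, in the form of Theorem \ref{thm:main}.

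\appendices
\section{Proof of Theorem \ref{thm:outer}}\label{app:outer}
Write $V_t=Y'_{2,t}$. The first step follows \cite[Appendix A]{HSP}. The message $W_2$ is independent of $(\Omega,S^n,V^n)$, and $X_2^n$ is a function of $(W_2,\Omega)$. By Fano's inequality,
\begin{align}
nr_2&\leq I(W_2;Y_2^n\mid V^n,\Omega)\nonumber\\
&\leq n-H(S^n\mid V^n,\Omega)\nonumber\\
&=n-nh_b(p)+I(S^n;V^n\mid\Omega).\label{eq:fano}
\end{align}
The helper link is not fed back, so $V_1,\dots,V_n$ are independent given $(S^n,T^n,\Omega)$. Therefore
\begin{multline}\label{eq:sum}
I(S^n;V^n\mid\Omega)\leq I(S^n,T^n;V^n\mid\Omega)\\
\leq\sum_{t=1}^n\big[H(V_t\mid\Omega)-H(V_t\mid S^n,T^n,\Omega)\big].
\end{multline}
Fix $t$ and a value of $\Omega$, and drop both from the notation. Put
\[
q=\PP(f\neq g)=\frac{1-\EE[fg]}2,\qquad\mu=\frac{\EE f+\EE g}2 .
\]
The link is a BSC$(\delta)$ when $f=g$, and it outputs a fair bit otherwise. Thus
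\[
H(V\mid S^n,T^n)=h_b(\delta)+Cq,\qquad\EE(-1)^V=\theta\mu .
\]
Pinsker's inequality implies $1-h_b(\frac{1-x}2)\geq x^2/2$ for $|x|\leq1$. This gives both $H(V)\leq1-\theta^2\mu^2/2$ and $C\geq\theta^2/2$. Hence
\begin{align*}
H(V)-H(V\mid S^n,T^n)&\leq C-Cq-\theta^2\mu^2/2\\
&\leq C-\tfrac{\theta^2}4\,(2q+\mu^2)\\
&\leq C-\tfrac{\theta^2}4\big(1-\Cov(f,g)\big),
\end{align*}
where the last step uses $\mu^2\geq\EE f\,\EE g$. Average over $\Omega$ and substitute into \eqref{eq:sum} and \eqref{eq:fano}. \hfill$\square$

\begin{remark}
Using only $H(V)\leq1$ bounds the $t$th term of \eqref{eq:sum} by $C\,\PP(X_{12,t}=X_{32,t})$. Together with $r_2\leq1$, this recovers the bound on $R_2$ in \cite[Theorem 1]{HSP}. It avoids the conditioning on the agreement pattern used there, under which $S^n$ need not remain IID.
\end{remark}

\section{Proof of Lemma \ref{lem:ach}}\label{app:ach}
We use an inner code of fixed length, as in \cite{Dueck,SP14,Pad}. Choose $0<\beta<\frac14$ with $h_b(2\beta)<\gamma$. Shannon's source--channel theorem \cite[Ch.~3]{EK} states that, if a memoryless source has rate--distortion function $R(d)$ below the capacity of a memoryless channel, then any expected distortion above $d$ is attained by a block code with one channel use per source symbol. For a Bernoulli$(p)$ source with Hamming distortion, $R(d)=h_b(p)-h_b(d)<C$ for all $0<d<p$. So there is a code of some length $\ell$ that conveys $S^\ell$ over a BSC$(\delta)$ with expected fraction of errors at most $\beta$. Let $\epsilon\leq\beta/\ell$.

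Divide time into blocks of length $\ell$. In block $j+1$, transmitters 1 and 3 apply this encoder to block $j$ of $S$ and of $T$, respectively, and send the results on the helper link. Their inputs to the encoder differ with probability at most $\ell\epsilon\leq\beta$. Receiver 2 applies the decoder and obtains an estimate $\widehat S$ of block $j$ of $S$. The error vector $D_j\in\{0,1\}^\ell$ has expected weight at most $2\beta\ell$, so $H(D_j)\leq\ell h_b(2\beta)$.

The vector $D_j$ is a fixed function of $(N_p,N_\epsilon)$ in block $j$ and $(N_\delta,E)$ in block $j+1$. Hence the $D_j$ are IID and independent of $W_2$. The channel from $X_2$ to $Y_2\oplus\widehat S$ is therefore a memoryless additive-noise channel on $\{0,1\}^\ell$, with capacity $\ell-H(D_j)>\ell(1-\gamma)$. An outer channel code achieves $R_2=1-\gamma$, the loss of the final block being negligible. Users 1 and 3 use ordinary codes for the BSC$(p)$ and the BSC$(p*\epsilon)$. \hfill$\square$

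\end{document}
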